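# Approximate inverses in V cycle algebraic multilevel preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Notay showed that smoothing on the coarse levels stabilizes the V cycle of a recursive 2×2 block factorization, provided that the fine grid block is inverted exactly and a two-sided approximation property holds. We extend this theorem to approximate inverses. Consider V cycles that share their level matrices and smoothers, and that satisfy a scaling condition and a one-sided two-level inequality with a constant below a threshold set by the smoother. We prove that all these cycles are spectrally equivalent, uniformly in the number of levels if the excess allowed in the inequality is summable. The equivalence needs neither Galerkin coarse grid matrices nor an approximation property.

We then examine modified ILU factorizations of the fine grid block, combined with damped Jacobi smoothing. With a red-black ordering and one smoothing step, the preconditioner is optimal for finite difference diffusion problems on a cube of any dimension, with Dirichlet conditions on whole faces and a scalar coefficient that is piecewise constant on a fixed coarse grid. The bound is at most linear in the contrast. With the natural ordering, the condition number for the 2D Laplacian grows at least like a positive power of $h^{-1}$, for any fixed numbers of smoothing steps and inner iterations. It is bounded if the number of inner iterations grows logarithmically with the depth.

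**keywords:** iterative methods, multilevel preconditioning, V cycle, incomplete factorization.

**AMS classification:** 65F08, 65F10, 65N55.

## 1 Introduction

We are concerned with preconditioners for the symmetric positive definite (SPD) systems

$$A\mathbf u=\mathbf b \tag{1.1}$$

produced by discretizing second order elliptic PDEs. A preconditioner $B$ is called optimal if its cost is proportional to the number of unknowns and $\kappa(B^{-1}A)=\lambda_{\max}(B^{-1}A)/\lambda_{\min}(B^{-1}A)$ stays bounded under mesh refinement.

Algebraic multilevel preconditioners eliminate the fine grid unknowns, replace the Schur complement by a coarse grid matrix, and repeat the process. They are classically stabilized by a W cycle [1, 13]. Notay [9] proposed to keep the V cycle and to smooth on every level but the finest. His Theorem 3.1 gives level independent bounds when the fine grid block $A_{11}$ is inverted exactly and a two-sided approximation property holds. In computations, however, $A_{11}$ is replaced by some $P$, typically a modified ILU (MILU) factorization. This replacement is understood for two levels [10]. The extension of the V cycle theorem was left open in [9, §4.2], and we know of no later solution.

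The difficulty is that $P$ enters the prolongation, while the coarse grid matrix is chosen without regard to $P$. The V cycle theories for Galerkin coarse grid matrices [2, 7, 8, 16] therefore do not apply. For non-Galerkin matrices, Bramble, Pasciak and Xu [3] obtain uniform bounds with fixed smoothing when the prolongation does not increase the energy and has a full approximation property. Otherwise they let the number of smoothing steps grow geometrically. Later work [4, 5] relaxes the energy restriction. These analyses rest on approximation properties of the prolongation actually in use, which an incomplete factorization does not supply.

Here we compare V cycles with one another, and obtain the following results.

- Cycles that satisfy the one-sided conditions (3.8) below, with the same constants, are spectrally equivalent (Theorem 3.1). If one of them has level independent bounds, for whatever reason, then so have all of them, as long as the constants in the theorem stay bounded. Notay's theorem is a special case.
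- With MILU in red-black ordering and one damped Jacobi step, the preconditioner is optimal on a cube, for Dirichlet conditions on whole faces and scalar coefficients with jumps aligned with a fixed coarse grid (Theorem 4.2). For these problems this confirms the expectation of [9, §4.2].
- With MILU in natural ordering and damped Jacobi smoothing, another variant tested in [9], the preconditioner is not optimal even for the 2D Laplacian. No fixed number of smoothing steps or inner iterations repairs this, but logarithmically many inner iterations do (Theorem 5.1). Thus it is not enough that $P$ be spectrally close to $A_{11}$.

Section 2 defines the cycles and Section 3 contains the general analysis. Section 4 discusses the choice of $P$, including the red-black ordering. Section 5 treats the natural ordering.

## 2 Algebraic multilevel preconditioning and approximate inverses

Let $A^{(1)},\dots,A^{(\ell)}$ be SPD, the last being the system matrix. For $k\ge2$, $A^{(k)}$ is partitioned in 2×2 blocks, where block 2 corresponds to the unknowns of level $k-1$. In formulas that concern a single level $k$, we omit the index and use the subscript $c$ for level $k-1$. We write $\|v\|_C^2=v^tCv$. Unless they are said to be entrywise, matrix inequalities are between quadratic forms.

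A *cycle* is specified by an SPD matrix $P$ and a matrix $J$ on each level $k\ge2$. It is defined by

$$B^{-1}=Q+q\,M_c\,q^t,\qquad Q=\begin{pmatrix}P^{-1}&0\\0&0\end{pmatrix},\qquad q=\begin{pmatrix}J\\ I\end{pmatrix},\qquad k=2,\dots,\ell, \tag{2.1}$$

where $M^{(1)}=(A^{(1)})^{-1}$ and

$$I-MA=K\,(I-B^{-1}A)\,K,\qquad k=2,\dots,\ell-1. \tag{2.2}$$

The preconditioner is $B^{(\ell)}$, and the associated two-level method is $B_{(2)}^{-1}=Q+qA_c^{-1}q^t$.

The block incomplete factorization [9, (4.1)] is the case $J=-P^{-1}A_{12}$. If moreover $P=A_{11}$, we speak of the *exact cycle* and write $Q_A$, $p_A$ for $Q$, $q$. With the Schur complement $S=p_A^tAp_A$, one has $A^{-1}=Q_A+p_AS^{-1}p_A^t$, and $S\le q^tAq$ for every $J$.

The smoother is $K=\varphi(RA)$, where $R$ is SPD and $\varphi$ is a polynomial with $\varphi(0)=1$. We assume throughout that, for some $\gamma>0$,

$$R\le A^{-1},\qquad (1+\gamma\xi)\,\varphi(\xi)^2\le1\quad\text{for }0\le\xi\le1. \tag{2.3}$$

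One may take $\gamma=2m$ for $\varphi(\xi)=(1-\xi)^m$, and $\gamma=\frac43m(m+1)$ for the Chebyshev smoother of degree $m$ in [7]. Put $N=A^{-1}-KA^{-1}K^t$. From (2.2), and by diagonalizing $A^{1/2}RA^{1/2}$,

$$M=N+KB^{-1}K^t,\qquad 0<N\le A^{-1},\qquad \gamma\,KRK^t\le N. \tag{2.4}$$

Theorem 3.1 of [9] concerns the exact cycle with $\varphi(\xi)=1-\xi$. It states that if

$$-c_AR\;\le\;A^{-1}-B_{(2)}^{-1}\;\le\;C_AR,\qquad k=2,\dots,\ell-1, \tag{2.5}$$

with $c_A<2$, then the eigenvalues of every $M^{(k)}A^{(k)}$ lie in $\left[\frac2{2+C_A},\frac2{2-c_A}\right]$.

## 3 Theoretical analysis

We use the following minimum norm formula. If $X,Y$ are SPD and $W=FXF^t+GYG^t$ is nonsingular, then

$$\|v\|_{W^{-1}}^2=\min\left\{\|x\|_{X^{-1}}^2+\|y\|_{Y^{-1}}^2:\ v=Fx+Gy\right\}. \tag{3.1}$$

It yields a representation of a familiar kind; compare the Xu–Zikatanov identity [17] and [13, Chapter 5].

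**Lemma 3.1** *Let $v$ be a vector on level $n\le\ell-1$. Given vectors $z^{(2)},\dots,z^{(n)}$, put $u^{(n)}=v$, $u^{(k-1)}=z_2^{(k)}$ and*

$$X_k=\|u^{(k)}-Kz^{(k)}\|_{N^{-1}}^2,\qquad V_k=\|z_1^{(k)}-Jz_2^{(k)}\|_P^2 .$$

*Then*

$$v^t(M^{(n)})^{-1}v=\min_{z^{(2)},\dots,z^{(n)}}\Big(\|u^{(1)}\|_{A^{(1)}}^2+\sum_{k=2}^n(X_k+V_k)\Big). \tag{3.2}$$

**Proof** Applied to (2.4) and (2.1), formula (3.1) gives

$$\|u\|_{M^{-1}}^2=\min_z\left(\|u-Kz\|_{N^{-1}}^2+\|z\|_B^2\right),\qquad \|z\|_B^2=\|z_1-Jz_2\|_P^2+\|z_2\|_{M_c^{-1}}^2 . \tag{3.3}$$

The result follows by induction. ■

Only the terms $V_k$ depend on $P$ and $J$. Comparing two cycles level by level would lose a factor on each level. The next lemma avoids this: the price of changing $J$ is bounded by the energy lost on that level, and these losses telescope. The telescoping step is a dissipation inequality in the sense of Willems [14].

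**Lemma 3.2** *Let $\mu,\theta>0$. Let $E^{(k)}$ and $H^{(k)}$ be SPD matrices such that $E^{(1)}\le\mu A^{(1)}$ and, for $k=2,\dots,\ell-1$,*

$$\|x+Kz\|_E^2\le\mu\|x\|_{N^{-1}}^2+\|z\|_H^2\qquad\forall x,z. \tag{3.4}$$

*Consider the cycles that satisfy, on the same levels,*

$$\|z\|_H^2\le\mu\|z_1-Jz_2\|_P^2+\|z_2\|_{E_c}^2\qquad\forall z, \tag{3.5}$$

$$H_{11}\ge\theta\mu P. \tag{3.6}$$

*For $n\le\ell-1$, each of them satisfies $E^{(n)}\le\mu(M^{(n)})^{-1}$, and any two of them satisfy $M'^{(n)}\ge\frac{\theta^3}{16}M^{(n)}$.*

**Proof** By (3.5), the quadratic form

$$s(z)=\mu\|z_1-Jz_2\|_P^2+\|z_2\|_{E_c}^2-\|z\|_H^2$$

is nonnegative, so $\sqrt s$ is a seminorm. Taking $z_2=0$ shows that $H_{11}\le\mu P$, whence $\theta\le1$.

Fix $v$, take minimizing vectors in (3.2), and let $\mathcal C$ be the minimum. Put $s_k=s(z^{(k)})$. By (3.4),

$$\|u^{(k)}\|_{E^{(k)}}^2+s_k\le\|u^{(k-1)}\|_{E^{(k-1)}}^2+\mu(X_k+V_k).$$

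Summation gives

$$\|v\|_{E^{(n)}}^2+\sum_{k=2}^ns_k\le\mu\,\mathcal C, \tag{3.7}$$

which proves the first assertion.

Let $P'$, $J'$ define the second cycle. On level $k$, put $z=z^{(k)}$, $z'=q'z_2$ and $e=z'-z$. Then $e_2=0$ and $e_1=J'z_2-z_1$. Inequality (3.5) for the second cycle gives $\|z'\|_H\le\|z_2\|_{E_c}$. Hence, with $s$ still the form of the first cycle,

$$\sqrt{s(z')/\mu}\;\ge\;\|z_1'-Jz_2\|_P\;\ge\;\|e_1\|_P-\sqrt{V_k}.$$

On the other hand, (3.6) gives $s(e)\le(1-\theta)\mu\|e_1\|_P^2$, so that

$$\sqrt{s(z')/\mu}\;\le\;\sqrt{s_k/\mu}+\sqrt{1-\theta}\,\|e_1\|_P .$$

Since $1-\sqrt{1-\theta}\ge\theta/2$, it follows that $\|e_1\|_P^2\le8\theta^{-2}(V_k+s_k/\mu)$. Also $\theta\mu P'\le H_{11}\le\mu P$. Therefore

$$V_k'=\|e_1\|_{P'}^2\le8\theta^{-3}(V_k+s_k/\mu).$$

Now use the same vectors $z^{(k)}$ in (3.2) for the second cycle. With (3.7), this gives $v^t(M'^{(n)})^{-1}v\le16\,\theta^{-3}\mathcal C$. ■

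We can now state the main result.

**Theorem 3.1** *Fix the matrices $A^{(k)}$ and smoothers satisfying (2.3). Let $\alpha>0$, $0<\tau\le1$, $0\le c_A<\gamma$ and $\eta_k\ge0$. Call a cycle admissible if, for $k=2,\dots,\ell-1$,*

$$\alpha P\le A_{11},\qquad \tau Q+qA_c^{-1}q^t\le(1+\eta_k)\left(A^{-1}+c_AR\right). \tag{3.8}$$

*Put*

$$\mu=\max\Big(\frac1\tau,\frac\gamma{\gamma-c_A}\Big)\prod_{k=2}^{\ell-1}(1+\eta_k),\qquad \chi=16\Big(\frac{(1+c_A)\mu}{\alpha}\Big)^3 .$$

*Then the following hold for $k=1,\dots,\ell-1$.*

*(i) Every admissible cycle satisfies $\lambda_{\max}(M^{(k)}A^{(k)})\le\mu$.*

*(ii) Any two admissible cycles satisfy $\chi^{-1}M^{(k)}\le M'^{(k)}\le\chi M^{(k)}$.*

*(iii) If one admissible cycle satisfies $A^{-1}-B_{(2)}^{-1}\le C_AR$ on levels $2,\dots,\ell-1$, with $C_A\ge0$, then*

$$\lambda_{\min}(M^{(k)}A^{(k)})\ge\frac\gamma{\gamma+C_A}$$

*for this cycle. The same bound divided by $\chi$ holds for every admissible cycle.*

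**Proof** Let $H_0=(A^{-1}+c_AR)^{-1}$. By (2.4),

$$(1-c_A/\gamma)N+KH_0^{-1}K^t\le N+KA^{-1}K^t=A^{-1},$$

so (3.1) gives

$$\|x+Kz\|_A^2\le\frac\gamma{\gamma-c_A}\|x\|_{N^{-1}}^2+\|z\|_{H_0}^2. \tag{3.9}$$

Inverting the second inequality in (3.8) gives

$$\|z\|_{H_0}^2\le(1+\eta_k)\left(\tau^{-1}\|z_1-Jz_2\|_P^2+\|z_2\|_{A_c}^2\right).$$

Let $\Lambda_k=\prod_{j=k+1}^{\ell-1}(1+\eta_j)$, $E^{(k)}=\Lambda_kA^{(k)}$ and $H^{(k)}=\Lambda_kH_0^{(k)}$. The last two inequalities imply (3.4) and (3.5), and clearly $E^{(1)}\le\mu A^{(1)}$. Since $R\le A^{-1}$, we have $H\ge A/(1+c_A)$. Thus (3.6) holds with $\theta=\alpha/((1+c_A)\mu)$. As $E\ge A$, Lemma 3.2 yields (i) and (ii).

For (iii) we follow the induction of [6, 9]. Let $\lambda=\gamma/(\gamma+C_A)$. The bound $M\ge\lambda A^{-1}$ holds on level 1. If $M_c\ge\lambda A_c^{-1}$, then $B^{-1}\ge\lambda B_{(2)}^{-1}\ge\lambda(A^{-1}-C_AR)$, and (2.4) gives

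$$M\ge N+\lambda(A^{-1}-N)-\lambda C_A\gamma^{-1}N=\lambda A^{-1}.$$

The last assertion follows from (ii). ■

Take the exact cycle with $\alpha=\tau=1$, $\eta_k=0$ and $\gamma=2$. Then (3.8) is the left inequality of (2.5), and (i), (iii) are Notay's bounds with the same constants. In general, (ii) replaces the right inequality of (2.5) by a necessary and sufficient condition. For bounded $\chi$, the smallest eigenvalue stays away from zero for one admissible cycle if and only if it does so for any other. We have not tried to optimize $\chi$.

**Remark** The threshold $c_A<\gamma$ cannot be relaxed when $\gamma$ is the largest constant in (2.3). Let $A^{(k)}=a_kI$ have order $k$, with $a_k=(1+c_A\xi)a_{k-1}$, and let $R^{(k)}=\xi a_k^{-1}I$, where $0<\xi\le1$. The exact cycle satisfies (2.5). The eigenvalue of $M^{(k)}A^{(k)}$ that belongs to the last unknown obeys

$$\mu_k=1-\varphi(\xi)^2+\varphi(\xi)^2(1+c_A\xi)\,\mu_{k-1},\qquad\mu_1=1 .$$

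Its supremum over $k$ and $\xi$ is $\gamma/(\gamma-c_A)$ if $c_A<\gamma$, and is infinite otherwise. A similar diagonal example appears in [15].

It remains to pass to the finest level, where there is no smoothing.

**Lemma 3.3** *Let the eigenvalues of $M^{(\ell-1)}A^{(\ell-1)}$ lie in $[\lambda,\mu]$, with $\lambda\le1\le\mu$. Assume that, on level $\ell$,*

$$C_0^{-1}P\le A_{11}\le C_0P,\qquad\|qw\|_A\le C_0\|w\|_{A_c},\qquad\|z_2\|_{A_c}\le C_0\|z\|_A\qquad\forall w,z .$$

*Then the eigenvalues of $(B^{(\ell)})^{-1}A^{(\ell)}$ lie in $[\lambda/C,C\mu]$, where $C$ depends only on $C_0$.*

**Proof** By (2.1), $\lambda B_{(2)}^{-1}\le B^{-1}\le\mu B_{(2)}^{-1}$. As in (3.3), $\|z\|_{B_{(2)}}^2=\|z_1-Jz_2\|_P^2+\|z_2\|_{A_c}^2$. Since $\|z-qz_2\|_A=\|z_1-Jz_2\|_{A_{11}}$, the triangle inequality shows that $\|z\|_{B_{(2)}}$ and $\|z\|_A$ are equivalent. ■

## 4 Practical issues

### 4.1 Choice of the approximate inverse

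Condition (3.8) can be checked through the prolongation error $G=J+A_{11}^{-1}A_{12}$.

**Theorem 4.1** *Assume that the exact cycle satisfies the left inequality of (2.5) with a constant $c_0\ge0$. Consider a cycle with $\alpha P\le A_{11}\le\beta P$, where $\alpha\le1\le\beta$, and with $G^tA_{11}G\le g_kA_c$ on level $k$. Then this cycle and the exact cycle both satisfy (3.8) with*

*(a) $c_A=c_0$, $\tau=1/(2\beta)$ and $\eta_k=2g_k$.*

*If moreover $Q_A\le\sigma R$, they both satisfy (3.8) with $\eta_k=0$, any $\tau\in(0,1]$, and*

*(b) $c_A=\tau\beta\sigma$, provided that $q^tAq\le A_c$;*

*(c) $c_A=c_0+\zeta+\sigma(\tau\beta+\max_kg_k)$, provided that $\|GA_c^{-1}p_A^tr\|_{A_{11}}^2\le\zeta\|r\|_R^2$ for all $r$.*

**Proof** The claims for the exact cycle are immediate. In case (b) one uses $A_c\ge q^tAq\ge S$, which allows $c_0=0$.

For the given cycle, put $r_c=p_A^tr$, $x=\|r_1\|_{A_{11}^{-1}}$ and $y=\|GA_c^{-1}r_c\|_{A_{11}}$. By assumption, $x^2+\|r_c\|_{A_c^{-1}}^2\le r^t(A^{-1}+c_0R)r$. Since $q^tr=r_c+G^tr_1$,

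$$r^t(\tau Q+qA_c^{-1}q^t)r\le(\tau\beta+g_k)x^2+2xy+\|r_c\|_{A_c^{-1}}^2 .$$

For (a), use $2xy\le\frac12x^2+2y^2$ and $y^2\le g_k\|r_c\|_{A_c^{-1}}^2$. For (c), use $2xy\le x^2+y^2$ and $x^2\le\sigma\|r\|_R^2$. For (b), note that $q^tAq\le A_c$ is equivalent to $qA_c^{-1}q^t\le A^{-1}$, and that $Q\le\beta\sigma R$. ■

For damped Jacobi smoothing, $R^{-1}=\omega D$ with $D=\mathrm{diag}(A)$, one has $\sigma=\omega/\lambda_{\min}(D_1^{-1}A_{11})$, where $D_1=\mathrm{diag}(A_{11})$. In case (b) one smoothing step then suffices, since $\tau$ may be small. In case (c) a fixed number of steps gives $\gamma>c_A$.

Case (a) covers any SPD $P$ with $\|I-P^{-1}A_{11}\|_{A_{11}}\le\rho<1$, if inner iterations are allowed. Performing $\nu$ of them amounts to using

$$P_\nu^{-1}=\left(I-(I-P^{-1}A_{11})^\nu\right)A_{11}^{-1},\qquad J=-P_\nu^{-1}A_{12},\qquad G_\nu=(I-P^{-1}A_{11})^\nu A_{11}^{-1}A_{12}. \tag{4.1}$$

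If $G_1^tA_{11}G_1\le gA_c$ on all levels, we may take $g_k=g\rho^{2(\nu_k-1)}$. With $\nu_k=1+\lceil\log(\ell-k)/\log(1/\rho)\rceil$ we get $\sum_kg_k\le2g$. For $c_0<\gamma$, the resulting $M^{(k)}$ are thus uniformly equivalent to those of the exact cycle. The cost keeps its order when the work per level decreases geometrically.

### 4.2 Red-black ordering of the fine grid nodes

Consider $-\nabla\cdot(a\nabla u)$ on $(0,1)^d$, $d\ge2$, with Dirichlet conditions on a nonempty union $\Gamma_0$ of faces and Neumann conditions elsewhere. The scalar $a>0$ is constant on each cell of a uniform grid of size $h_0$. Level $k\ge1$ has mesh size $h=h_k=2^{-k}h_0$ and carries the box scheme

$$\|u\|_A^2=2^{1-d}h^{d-2}\sum_{\text{cells }T}a_T\sum_{\text{edges }\{i,j\}\text{ of }T}(u_i-u_j)^2,\qquad u=0\text{ on }\Gamma_0 .$$

For $d=2,3$, these are the matrices generated by rules (4.10), (4.11) of [9]. We take $R=(2D)^{-1}$ and $K=I-RA$, so that $\gamma=2$.

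Let $o(i)$ be the number of odd grid coordinates of node $i$. The coarse nodes are those with $o(i)=0$. The red-black ordering of [9] lists the fine nodes by decreasing $o(i)$. Write $A_{11}=D_1-L-L^t$ with $L$ strictly lower triangular. The MILU factorization without fill-in is

$$P=(\Pi-L)\,\Pi^{-1}(\Pi-L^t),\qquad \pi_i=D_i-\sum_jL_{ij}\,(L^t\mathbf e)_j/\pi_j, \tag{4.2}$$

where $\Pi=\mathrm{diag}(\pi_i)$, $D_i$ is the diagonal entry of $A$ at node $i$, and $\mathbf e$ is the vector of ones. The recurrence expresses $P\mathbf e=A_{11}\mathbf e$. We take $J=-P^{-1}A_{12}$.

Let $C_S$ be the smallest constant such that every $v$ on any level $n<\ell$ is a sum $y^{(1)}+\dots+y^{(n)}$, with $y^{(j)}$ interpolated multilinearly from level $j$, and

$$\|y^{(1)}\|_{A^{(1)}}^2+\sum_{j=2}^n\|y^{(j)}\|_{D^{(j)}}^2\le C_S\|v\|_{A^{(n)}}^2 . \tag{4.3}$$

For $a\equiv1$, $C_S$ is bounded in terms of $d$ alone. This is the classical stability of the multilevel splitting of $H^1$ [11, 16]. Comparing quadratic forms gives $C_S\le C(d)\max a/\min a$ in general.

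**Theorem 4.2** *In this setting, the eigenvalues of $(B^{(\ell)})^{-1}A^{(\ell)}$ lie in $[1/(C\,C_S),\,C]$, where $C$ depends only on $d$. In particular, $\kappa\le C(d)\max a/\min a$ for all $\ell$.*

Away from $\Gamma_0$, $q$ is multilinear interpolation (compare [9, §4.2]), as in case (b) of Theorem 4.1. Near $\Gamma_0$ it does not reproduce linear functions. We therefore apply Lemma 3.2 with a boundary term added to the energy.

**Proof** Throughout, $C$ depends only on $d$.

*Step 1: multilinear interpolation.* Let $p$ denote it. The quantities $\|u\|_A^2$ and $h^2\|u\|_D^2/(2d)$ are the cellwise trapezoidal rules for $\int a|\nabla u|^2$ and $\int au^2$. For $u=pw$ the integrands are convex in each variable on each coarse cell, so refining the rule cannot increase its value. Hence

$$\|pw\|_A\le\|w\|_{A_c},\qquad\|pw\|_D\le2\|w\|_{D_c}. \tag{4.4}$$

Let $a_{ij}$ be the weight of edge $\{i,j\}$ in $\|u\|_A^2$. A coarse edge has $2^{d-2}$ times the weight of either of its halves, whence

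$$\|z_2\|_{A_c}^2\le2^{d-1}\|z\|_A^2 . \tag{4.5}$$

At node $i$, the edges in any one direction have total weight $D_i/d$. If the corresponding coordinate is odd, there are two such edges, of equal weight.

*Step 2: the factorization.* The sum in (4.2) runs over the neighbours $j$ with $o(j)=o(i)+1$, whose weights add up to $(d-o(i))D_i/d$. For these, $(L^t\mathbf e)_j\le o(j)D_j/d$, with equality unless $j$ has a neighbour on $\Gamma_0$. If $i$ is at distance at least $3h$ from $\Gamma_0$, so is each such $j$. Downward induction on $o(i)$ gives

$$o(i)D_i/d\le\pi_i\le D_i, \tag{4.6}$$

with equality on the left when $\mathrm{dist}(i,\Gamma_0)\ge3h$.

The matrix $\Pi^{-1}L^t$ has $D_1$-norm at most $d$, and its $d$-th power vanishes. Since $\|v\|_P=\|(I-\Pi^{-1}L^t)v\|_\Pi$, this gives $P\ge D_1/C$. Moreover, $A_{11}-P$ has zero row sums and nonpositive off-diagonal entries. Thus

$$C^{-1}D_1\le P\le A_{11}\le2D_1 . \tag{4.7}$$

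The vector $A_{12}w$ is supported on nodes with $o(i)=1$, whose columns in $L$ vanish. Hence $u=qw$ satisfies $(\Pi-L^t)u_1=-A_{12}w$, that is,

$$\pi_iu_i=\sum_{j:\ o(j)=o(i)-1}a_{ij}u_j .$$

The vector $pw$ satisfies the same recursion with $\pi_i$ replaced by $o(i)D_i/d$. By (4.6), $0\le q\le p$ entrywise, and the columns of $p$ and $q$ agree for coarse nodes at distance at least $4h$ from $\Gamma_0$.

*Step 3: the boundary layer.* Define

$$b(u)=\sum_{\text{faces }F\subset\Gamma_0}\ \sum_{\mathrm{dist}(i,F)=h}D_iu_i^2 .$$

We claim that, for $\tilde q\in\{p,q\}$,

$$b(u)\le2d\|u\|_A^2,\qquad\|(p-q)w\|_D^2\le4\,b_c(w),\qquad b(K\tilde qw)\le\tfrac12b_c(w). \tag{4.8}$$

The first inequality holds because each node in the sum is joined to $F$ by an edge of weight $D_i/(2d)$. For the second, let $w'$ equal $|w|$ on the nodes that occur in $b_c$, and zero elsewhere. Then $|(p-q)w|\le pw'$ entrywise, and (4.4) applies.

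For the third, $K$ has nonnegative entries, so $|K\tilde qw|\le Kp|w|$. Fix $F$. On the planes at distances $0$, $h$, $2h$ from $F$, the vector $p|w|$ equals $0$, $y/2$, $y$, where $y$ is the multilinear interpolant of $|w|$ within the last plane. On the middle plane the normal contributions to $Ap|w|$ cancel. There we get $Kp|w|=\frac12(I-RA_F)y$, where $A_F$ collects the edges within that plane and $0\le A_F\le2D$. The contribution of $F$ to $b(K\tilde qw)$ is therefore at most $\frac14\sum D_iy_i^2$.

The sum $\sum D_iy_i^2$ is $2d/h$ times the trapezoidal rule of step $h$ for $\int_Fay^2$. The coefficient does not vary in the normal direction within distance $4h\le h_0$ of $F$. So the contribution of $F$ to $b_c(w)$ is $d/h$ times the rule of step $2h$ for the same integral. The latter rule is at least as large as the former, and (4.8) follows.

*Step 4: application of Lemma 3.2.* With $H_0=(A^{-1}+R)^{-1}$, define

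$$\|u\|_E^2=\|u\|_A^2+80\,b(u),\qquad\|z\|_H^2=\|z\|_{H_0}^2+100\,b(Kz).$$

Then $A\le E\le CA$. Condition (3.4) holds with $\mu=C$. This follows from (3.9) with $c_A=1$, from $b(u+x)\le\frac54b(u)+5b(x)$, and from $b(x)\le2d\|x\|_{N^{-1}}^2$.

For (3.5), write $z=\tilde qw+e$ with $w=z_2$, so that $e_2=0$. By (3.1), (4.4), (4.8) and $\|Ke\|_A\le\|e\|_A$,

$$\|z\|_{H_0}^2\le\|pw\|_A^2+2\|z-pw\|_D^2\le\|w\|_{A_c}^2+16\,b_c(w)+4\|e\|_D^2,$$

$$100\,b(Kz)\le62.5\,b_c(w)+500\,b(Ke)\le62.5\,b_c(w)+C\|e\|_D^2 .$$

Since $16+62.5<80$, (4.7) yields (3.5) with $\mu=C$. Finally $H_{11}\ge A_{11}/2\ge P/2$, which is (3.6) with $\theta=1/(2\mu)$.

Let $M'$ be the cycle with the same $P$ and with $q$ replaced by $p$. Lemma 3.2 gives $M'/C\le M\le CA^{-1}$ on levels $1,\dots,\ell-1$.

*Step 5: a lower bound for $M'$.* This is the usual subspace correction argument [16]. Split $v$ as in (4.3), and use (3.2) with $u^{(k)}=\sum_{j\le k}y^{(j)}$ and $z^{(k)}=pu^{(k-1)}$. Then $V_k=0$. Since $N\ge R$,

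$$X_k\le\|y^{(k)}+RAz^{(k)}\|_{R^{-1}}^2\le4\|y^{(k)}\|_D^2+\|Az^{(k)}\|_{D^{-1}}^2 .$$

Let $y=y^{(j)}$ with $j<k$. Multilinear functions are discretely harmonic, so $A^{(k)}y$ vanishes inside the cells of level $j$. At the other nodes, $(Ay)_i^2/D_i\le\sum_{i'}a_{ii'}(y_i-y_{i'})^2$. The cells of level $k$ that contain such nodes fill a fraction at most $2d\,2^{j-k}$ of each cell of level $j$. On the latter cell, $|\nabla y|^2$ is at most $C$ times its average over the vertices. Hence

$$\|A^{(k)}y^{(j)}\|_{(D^{(k)})^{-1}}\le C\,2^{(j-k)/2}\|y^{(j)}\|_{A^{(j)}} .$$

Young's convolution inequality, $A\le2D$ and (4.3) now give $v^t(M'^{(n)})^{-1}v\le C\,C_S\|v\|_{A^{(n)}}^2$.

The hypotheses of Lemma 3.3 on level $\ell$ follow from (4.4), (4.5), (4.7) and (4.8). This completes the proof. ■

## 5 Model problem analysis: the natural ordering

Let now $d=2$, $a\equiv1$, $h_0=1$, and let $\Gamma_0$ be the whole boundary. Every $A^{(k)}$ is then the five point Laplacian, and $R=I/8$. Take $K=(I-RA)^m$ with $m\ge1$. Let $P$ be given by (4.2) in the natural (lexicographic) ordering, and use (4.1) with $\nu_k\ge1$ inner iterations on level $k$.

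**Theorem 5.1** *(i) If $\nu_\ell=1$ and $\nu_k=1+\lfloor\log_4(\ell-k)\rfloor$ for $k<\ell$, then $\kappa((B^{(\ell)})^{-1}A^{(\ell)})$ is bounded independently of $\ell$.*

*(ii) If $\nu_k=\nu$ for all $k$, there are $c,\epsilon>0$, depending only on $m$ and $\nu$, such that*

$$\kappa\big((B^{(\ell)})^{-1}A^{(\ell)}\big)\ge c\,h_\ell^{-\epsilon}.$$

The cause of (ii) is that $q$ reproduces constants but adds an oscillation to linear functions. The growth of iterated prolongations is a known obstacle for nonconforming elements [12] and cell-centred schemes [15]. We measure it with the transfer operator familiar from the theory of refinable functions.

**Proof** *Step 1: the factorization.* Let $\delta=1-1/\sqrt2<0.3$, so that $\delta^{-1}=4-2\delta$. The recurrence (4.2) reads $\pi_i=4-\sum_jn_j/\pi_j$. Here $j$ runs over the earlier fine neighbours of $i$, and $n_j$ counts the later fine neighbours of $j$. The centre of a coarse cell has at most two earlier fine neighbours, each with $n_j=1$. The midpoint of a coarse edge has one, with $n_j\le2$. So $\sum_jn_j\le2$, with equality away from the boundary. By induction $\pi_i\ge\delta^{-1}$, and away from the boundary

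$$\pi_i-\delta^{-1}\le2\delta^2\max_j(\pi_j-\delta^{-1}).$$

Thus

$$0\le\pi_i-\delta^{-1}\le C\,(0.2)^n\quad\text{for nodes at least $n$ mesh steps from the boundary.} \tag{5.1}$$

Only cell centres have two later fine neighbours. Hence $Z=A_{11}-P$ satisfies

$$v_1^tZv_1=\sum_j\pi_j^{-1}(v_{j'}-v_{j''})^2, \tag{5.2}$$

where $j$ runs over the cell centres whose east and north neighbours $j'$, $j''$ are unknowns. Since $(v_{j'}-v_{j''})^2\le2(v_{j'}-v_j)^2+2(v_{j''}-v_j)^2$, we have $v_1^tZv_1\le0.6\|v\|_A^2$.

If $v_2=0$, we may also use $(v_{j'}-v_{j''})^2\le2v_{j'}^2+2v_{j''}^2$. The right side is the energy of the four edges that join $j'$ and $j''$ to coarse grid points. No edge is used twice in the two bounds, so $\frac32\sum_j(v_{j'}-v_{j''})^2\le\|v_1\|_{A_{11}}^2$. Consequently

$$0\le Z\le\tfrac15A_{11},\qquad Z\le\tfrac14P,\qquad\|I-P^{-1}A_{11}\|_{A_{11}}\le\tfrac14 . \tag{5.3}$$

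With $v=p_Aw$ we have $G_1w=P^{-1}Zv_1$. By (4.4), $\|v\|_A\le\|pw\|_A\le\|w\|_{A_c}$, and so

$$\|G_1w\|_{A_{11}}^2\le\tfrac5{16}\,v_1^tZv_1\le\tfrac15\|w\|_{A_c}^2 . \tag{5.4}$$

*Step 2: proof of (i).* The exact cycle satisfies (2.5) with $c_A=0$ and $C_A=3+\sqrt2$ [9, (3.26)]. By (5.3) and (5.4), Theorem 4.1(a) applies with $\alpha=\frac{15}{16}$, $\beta=\frac54$ and $g_k=\frac15\,16^{1-\nu_k}$. Here $\sum_kg_k\le\frac15\sum_{n\ge0}3\cdot4^n\,16^{-n}=\frac45$. Theorem 3.1 and Lemma 3.3, with (4.5), give (i).

*Step 3: the infinite grid.* From now on $\nu_k=\nu$, and constants may depend on $m$ and $\nu$. Consider the same operators on $\mathbb Z^2$, with coarse nodes $2\mathbb Z^2$ and $\Pi=\delta^{-1}I$. Then (5.2) and (5.3) still hold. The inverses of $P$ and $A_{11}$ have exponentially decaying entries, by Neumann series, so they act on polynomially growing sequences.

Let $\mathbf e_0$ be the unit vector at the origin and $W=Kq$. Put

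$$f_q(\omega)=\tfrac14\sum_x(q\mathbf e_0)_x\,e^{-\mathrm i\omega\cdot x},\qquad f=(1-\hat a/8)^mf_q,\qquad\hat a(\omega)=4-2\cos\omega_1-2\cos\omega_2 .$$

These functions are smooth, and $\widehat{Ww}(\omega)=4f(\omega)\hat w(2\omega)$. The prolongation $q$ maps the coarse grid values of $e^{\mathrm i\omega\cdot x}$ to

$$\sum_{\omega'\in\{0,\pi\}^2}f_q(\omega+\omega')\,e^{\mathrm i(\omega+\omega')\cdot x}. \tag{5.5}$$

We claim that

$$f(0)=1,\qquad f(\pi,0)=0,\qquad\nabla f(\pi,0)\text{ is a nonzero multiple of }(1,-1), \tag{5.6}$$

$$f(\omega_1,0)\ne0\quad\text{for }0\le\omega_1\le\pi/2 . \tag{5.7}$$

Note that $p_A$ reproduces affine functions. Since $Z\mathbf e=0$, $q$ reproduces constants, which gives the first two relations in (5.6).

Let $\psi_x=\frac12((-1)^{x_1}-(-1)^{x_2})$. It equals $1$ at the nodes $j'$, $-1$ at the nodes $j''$, and $0$ elsewhere. Thus $A_{11}\psi=4\psi$, $Z\psi=2\delta\psi$ and $P\psi=\delta^{-1}\psi$. For $v_x=\xi\cdot x$ we have $Zv_1=\delta(\xi_1-\xi_2)\psi$. Therefore $q$ maps the coarse grid values of $\xi\cdot x$ to

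$$\xi\cdot x+\delta^2(-2\delta^2)^{\nu-1}(\xi_1-\xi_2)\,\psi_x .$$

Comparison with the derivative of (5.5) at $\omega=0$ gives $\nabla f_q(\pi,0)=\frac{\mathrm i}2\delta^2(-2\delta^2)^{\nu-1}(1,-1)$. The smoother contributes the factor $2^{-m}$, and (5.6) is proved.

For (5.7), let $t=\cos\omega_1\in[0,1]$, and consider products of $e^{\mathrm i\omega_1x_1}$ with 2-periodic amplitudes. By Fourier decomposition, (5.3) holds for such sequences, with sums taken over one period. For coarse amplitude $1$, the three fine amplitudes $y$ produced by $p_A$ solve

$$\hat A_{11}y=\begin{pmatrix}2t\\2\\0\end{pmatrix},\qquad\hat A_{11}=\begin{pmatrix}4&0&-2\\0&4&-2t\\-2&-2t&4\end{pmatrix}.$$

This is an M-matrix with $\hat A_{11}\ge I$, so the entries of $y$ are nonnegative. Also $y^t\hat A_{11}y\le4$, because the Schur complement is nonnegative. By (4.1) and (5.3), the amplitudes produced by $q$ differ from $y$ by a vector of Euclidean norm at most $\frac12$. By (5.5), $4f_q(\omega_1,0)$ is the sum of all four amplitudes. Its real part is therefore at least $1-\sqrt3/2>0$. Since $\hat a\le2$ here, (5.7) follows.

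*Step 4: exponential growth.* Define $\Phi_0=\hat a$ and

$$\Phi_{n+1}(\omega)=4\sum_{\omega'\in\{0,\pi\}^2}|f(\omega/2+\omega')|^2\,\Phi_n(\omega/2+\omega').$$

By Parseval's identity and $n$ changes of variable, $\|W^n\mathbf e_0\|_A^2$ is the mean of $\Phi_n$ over a period. Put $\Psi_n(\omega)=\Phi_n(\omega)/|\omega|^2$ and $\omega^*=\omega/2+(\pi,0)$. Keeping two of the four terms gives

$$\Psi_{n+1}(\omega)\ge|f(\omega/2)|^2\,\Psi_n(\omega/2)+4\,\frac{|f(\omega^*)|^2|\omega^*|^2}{|\omega|^2}\,\Psi_n(\omega^*). \tag{5.8}$$

Let $\Sigma=\{0<\omega_1\le r,\ |\omega_2|\le\omega_1/2\}$. By (5.6) and (5.7), we can fix $r$ so small that $|f(\omega^*)|\ge c|\omega|$ on $\Sigma$, and that $f$ has no zero in $[0,\frac\pi2+r]\times[-r,r]$. For $\omega\in\Sigma$ and $j\ge1$, this rectangle contains $2^{-j}\omega$ and $2^{-j}\omega^*$. Since $f(\omega)=1+O(|\omega|)$, the products $\prod_{j=1}^n|f(2^{-j}\omega)|^2$ and $\prod_{j=1}^n|f(2^{-j}\omega^*)|^2$ have a positive lower bound, independent of $n$ and of $\omega\in\Sigma$.

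Fix an integer $s$ such that $2^{-s}\omega^*\in\Sigma$ for all $\omega\in\Sigma$. Let $I_n=\inf_\Sigma\Psi_n$, with $I_n=0$ for $n<0$. Note that $I_0>0$. Using the first term of (5.8) $s$ times gives $\Psi_n(\omega^*)\ge cI_{n-s}$. Hence, on $\Sigma$,

$$\Psi_{n+1}(\omega)\ge|f(\omega/2)|^2\,\Psi_n(\omega/2)+cI_{n-s}.$$

Iteration yields $I_n\ge c'\big(I_0+\sum_{j\le n-s-1}I_j\big)$ for some $c'>0$. The partial sums of the $I_j$ thus grow by a factor of at least $1+c'$ every $s+1$ steps. So $I_n$ grows exponentially. As $\Sigma$ has positive measure, there is $\epsilon>0$ such that

$$\|W^n\mathbf e_0\|_A^2\ge c\,4^{\epsilon n}. \tag{5.9}$$

*Step 5: return to the square.* Let $\ell$ be large, $j=\lceil\ell/2\rceil$ and $n=\ell-1-j$. Let $w$ be the unit vector at the centre of level $j$, and put

$$u=K^{(\ell-1)}q^{(\ell-1)}\cdots K^{(j+1)}q^{(j+1)}w .$$

Place the origin at the centre and extend $u$ by zero. We claim that $u-W^n\mathbf e_0$ tends to zero in the Euclidean norm as $\ell\to\infty$.

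On the finite and on the infinite grid,

$$P^{-1}=(I-\Pi^{-1}L^t)^{-1}\Pi^{-1}(I-L\Pi^{-1})^{-1},\qquad\|L\Pi^{-1}\|_2\le2\delta<0.6,$$

and $J=-\sum_{i=0}^{\nu-1}(I-P^{-1}A_{11})^iP^{-1}A_{12}$. Truncate both Neumann series after $\ell^2$ terms. Each factor $Kq$ has bounded norm and changes by $O(0.6^{\ell^2})$.

The truncated factors reach $O(\ell^2)$ mesh steps. The $i$-th factor applied thus involves only nodes within $O(2^i\ell^2)$ steps of the centre, whereas the boundary is $2^{j+i-1}$ steps away. For large $\ell$, all these nodes are more than $\ell^2$ steps from the boundary. By (5.1), their pivots differ from $\delta^{-1}$ by $O(0.2^{\ell^2})$. The total difference is therefore $O(C^\ell\,0.6^{\ell^2})$, which proves the claim.

By (2.1) and (2.4), $M\ge KqM_cq^tK^t$ on each level, and $M^{(j)}\ge N\ge I/8\ge ww^t/8$. So on level $\ell$ we have $B^{-1}\ge\frac18(qu)(qu)^t$. With (4.5) and (5.9),

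$$\lambda_{\max}(B^{-1}A)\ge\tfrac18\|qu\|_A^2\ge\tfrac1{16}\|u\|_{A_c}^2\ge c\,2^{\epsilon\ell}.$$

Finally, vectors with $z_2=0$ show, by (3.3), that $\lambda_{\min}(B^{-1}A)\le\lambda_{\max}(P_\nu^{-1}A_{11})\le\frac54$. This proves (ii) for large $\ell$, and hence for all $\ell$ after decreasing $c$. ■

**Remark** Part (ii) is asymptotic, and we have not computed $\epsilon$. It is compatible with [9, Table 1], where the condition number for $m=\nu=1$ rises only from 2.41 to 2.47 between $h^{-1}=128$ and $512$. Those runs scale all coarse grid matrices by a common factor, which affects only the constants in Theorems 4.2 and 5.1. The theorem does not cover the relaxed ILU smoother that is also tested in [9]. On the infinite grid that smoother annihilates $\psi$, so (5.6) fails. We leave the optimality of that variant open.
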